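# Square-Integrable Hypergradients: Penalty Methods for Bilevel Optimization with Upper-Level-Dependent Non-Smooth Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bilevel optimization (BLO) in which the upper-level (UL) variable $x\in\mathbb R^n$ enters the *non-smooth* terms or the constraints of a strongly convex lower level (LL). This happens when one learns an analysis operator, hinge-loss features, or a feasible set. The value function may then have kinks, and the solution map need not be locally Lipschitz. We assume that the LL objective $g(x,y)$ becomes jointly convex after subtracting a positive multiple of $\|y\|^2$ and adding a multiple of $\|x\|^2$.

Under this assumption the solution map is differentiable almost everywhere and belongs to $W^{1,2}_{\rm loc}$, and the exponent 2 is sharp. Suppose also that the UL objective is smooth and Lipschitz and that the perturbed value functions are Lipschitz. Then the gradient of the value-function penalty, sampled in a ball of radius $r\le1$, has second moment $O(n/r)$ *uniformly in the penalty parameter*. For unconstrained $x$ and a hyperobjective bounded below, a randomized penalty method therefore reaches $(\delta,\epsilon)$-Goldstein stationarity of the true hyperobjective, in expectation, with $O(n\delta^{-2}\epsilon^{-3})$ inexact LL solves.

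We also prove two lower bounds for randomized algorithms with local access in $x$. The penalty gradient is a minimax-optimal estimator of the smoothed hypergradient, for small accuracies that are not exponentially small in $n$. Finding a stationary point at constant accuracy requires $\Omega((n/\log n)^{1/5})$ queries, so this class has no dimension-free rate.

## 1 Introduction

BLO minimizes a hyperobjective $\varphi(x)=f(x,y^*(x))$, where $y^*(x)$ minimizes an LL objective $g(x,\cdot)$ with optimal value $v(x)$. In imaging and statistics, the purpose is often to learn the non-smooth regularizer itself. The smallest example learns one filter:

$$g(x,y)=\tfrac12\|y-b\|^2+|\langle x,y\rangle|,\qquad x,y\in\mathbb R^2,\quad b=(0,1). \tag{1}$$

For $x\ne0$, its solution is $y^*(x)=b-\operatorname{clip}(x_2/\|x\|^2)\,x$. Between $x=(a,0)$ and $x=(a,a^2)$ the solution moves by $|a|/\sqrt{1+a^2}$, so $y^*$ is not Lipschitz near the origin. Moreover, $v(0,x_2)=|x_2|-x_2^2/2$ near zero.

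Rey, Marques and Chen [1] show that neither pathology occurs when the non-smooth terms are independent of $x$, and they build a penalty method on that fact. They leave out UL-dependent weights, operators and constraints [1, Sec. 7.3].

Two other approaches are available. *Value-function* methods certify criticality of a reformulation, which can hold at points where $\varphi$ has a nonzero derivative (Remark 1). *Hyperobjective* methods certify stationarity of $\varphi$, but the finite-time results we know for non-smooth LLs need $\varphi$ to be Lipschitz.

**This paper.** We identify what replaces Lipschitz continuity. The squared speed of the solution map is bounded by the curvature of the value function. That curvature can be infinite at a point, but its integral is controlled by the slope of $v$. Hypergradients are therefore square integrable, which is what a stochastic gradient method needs. The penalty inherits this bound for every large penalty parameter, so our algorithm never differentiates the solution map.

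### 1.1 Contributions

- **Sharp regularity.** Under a joint curvature condition (AS1), $y^*$ is absolutely continuous on every segment, differentiable almost everywhere, and in $W^{1,2}_{\rm loc}$ (Theorem 1). A converse characterizes the possible solution maps and shows that the exponent 2 cannot be raised (Proposition 1).
- **A polynomial rate for non-Lipschitz hyperobjectives.** Under AS1–AS3, the second moment of the penalty gradient has a bound independent of the penalty parameter (Theorem 2). With the problem constants fixed, $O(n\delta^{-2}\epsilon^{-3})$ LL solves of inverse-polynomial accuracy give Goldstein stationarity of $\varphi$ in expectation (Theorem 3). Unique multipliers and strict complementarity are not needed.
- **Lower bounds.** For $r\le1$ and the accuracies specified in Theorem 4, estimating the $r$-smoothed hypergradient takes $\Theta(n/(r\epsilon^2))$ local queries. The penalty attains this bound. Finding stationary points also requires a polynomial dependence on $n$ (Theorem 5). We do not prove that the overall rate of Theorem 3 is optimal.

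### 1.2 Related work

**Penalty / value-function BLO.** We use the penalty of [1, 2], viewed as a difference quotient of perturbed value functions as in [3]. Joint convexity of the LL underlies the difference-of-convex method of [4]. The complexity bounds of [5, 6] concern KKT conditions of reformulations.

**Non-smooth hyperobjectives.** The closest complexity result is [7]. For linear LL constraints it obtains $\tilde O(n\delta^{-1}\epsilon^{-3})$, assuming linearly independent constraints and a Lipschitz solution map. We pay an additional factor $1/\delta$ in the number of solves and require neither. Other approaches use regularity of the solution sets [8], gradient sampling [9], or differentiation of contractive solvers [10].

**Sensitivity analysis.** Hölder-$\frac12$ stability of minimizers is classical [11]. Inequalities like (5), and the question of which maps arise as solution maps, appear in the economics of dynamic programming [12, 13]. We claim no novelty for that pointwise inequality. We have not found its Sobolev consequences, or their use for penalty methods, in the literature.

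**Goldstein stationarity.** Lipschitz objectives admit dimension-free randomized rates [14, 15], with a matching lower bound in [16]. Our outer loop is the online-to-non-convex conversion of [15], combined with ball smoothing as in [17]. Our lower bounds use Assouad's method, as in derivative-free optimization [18], and randomly rotated chains [19].

### 1.3 Notation

$\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, $\mathbb B_r(w)$ a closed ball, and $\operatorname{clip}$ the projection onto $[-1,1]$. We write $\partial_e$ for a directional derivative. The letters $c,C$ denote positive absolute constants that may change between occurrences.

For continuous $\psi$, let $\psi^r(w)$ be its average over $\mathbb B_r(w)$. This function is $C^1$. With $\theta$ uniform on the unit sphere,

$$\nabla\psi^r(w)=\frac nr\,\mathbb E[\psi(w+r\theta)\theta],\qquad \|\nabla\psi^r(w)\|\le\frac{\sqrt n}{r}\sup|\psi|. \tag{2}$$

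The inequality follows from $\mathbb E|\theta_1|\le n^{-1/2}$.

## 2 Problem formulation and preliminaries

### 2.1 Bilevel problem and value-function penalty

We consider

$$\min_{x\in\mathbb R^n}\varphi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^m}g(x,y),$$

where $g$ may take the value $+\infty$. Let $v_t(x)$ and $y_t(x)$ be the minimum and the minimizer of $g(x,\cdot)+tf(x,\cdot)$, so that $v_0=v$ and $y_0=y^*$. Minimizing the penalty over $y$ gives

$$\Phi_\gamma(x):=\min_y\{f(x,y)+\gamma(g(x,y)-v(x))\}=\gamma\big(v_{1/\gamma}(x)-v_0(x)\big). \tag{3}$$

**Definition 1** (Goldstein stationarity). Let $\partial_\delta\varphi(x)$ be the closed convex hull of the gradients of $\varphi$ at its points of differentiability in $\mathbb B_\delta(x)$. The point $x$ is $(\delta,\epsilon)$-stationary if $\operatorname{dist}(0,\partial_\delta\varphi(x))\le\epsilon$.

For locally Lipschitz $\varphi$, this implies the usual notion [14].

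**Remark 1** (Criticality of the penalty is not enough). Take $g=|y-x|+2|y|+y^2/2$ and $f=\sin x$. Then $y^*=0$, $v=|x|$ and $\varphi'(0)=1$. Nevertheless, for every $\gamma\ge1/2$,
$$0\in\nabla f(0,0)+\gamma\big(\partial g(0,0)-\partial v(0)\times\{0\}\big).$$

### 2.2 Standing assumptions

**AS1.** The function $g$ is lower semicontinuous and each $g(x,\cdot)$ is proper. For some $\sigma>0$ and $\rho\ge0$, the function $g(x,y)-\frac\sigma2\|y\|^2+\frac\rho2\|x\|^2$ is jointly convex.

**AS2.** The function $f$ is $L_c$-Lipschitz and $\nabla f$ is $L_f$-Lipschitz, with $L_c,L_f>0$. We set $t_0:=\sigma/(2L_f)$.

**AS3.** For some $G>0$, every $v_t$ with $t\in[0,t_0]$ is $G$-Lipschitz.

Under AS1, $\tilde v:=v+\frac\rho2\|\cdot\|^2$ is finite and convex. We write $\partial v(x):=\partial\tilde v(x)-\rho x$. Under AS1–AS2 and for $t\in[0,t_0]$, the function $g+tf$ satisfies AS1 with constants $\sigma/2$ and $\rho+\sigma/2$.

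### 2.3 How the curvature assumption is met

**Lemma 1** (Max-type lower levels). *Let*
$$g(x,y)=g_n(y)+\sup_{u\in\mathcal U}\ell(x,y,u), \tag{4}$$
*where $g_n$ is proper, closed and convex and the supremum is finite. Suppose that, on $\mathbb R^n\times\operatorname{dom}g_n$, each $\ell(\cdot,\cdot,u)$ has an $L$-Lipschitz gradient and is $2\sigma$-strongly convex in $y$, with $2\sigma\le L$. Then AS1 holds with $\rho=L+L^2/\sigma$.*

*Proof.* For two points with difference $(\Delta x,\Delta y)$,
$$\langle\Delta\nabla\ell,(\Delta x,\Delta y)\rangle\ge2\sigma\|\Delta y\|^2-2L\|\Delta x\|\|\Delta y\|-L\|\Delta x\|^2\ge\sigma\|\Delta y\|^2-\rho\|\Delta x\|^2.$$
Thus each $\ell-\frac\sigma2\|y\|^2+\frac\rho2\|x\|^2$ is convex. Take the supremum and add $g_n$. $\square$

## 3 Solution-map regularity

**Theorem 1** (Square-integrable sensitivity). *Assume AS1.*

*(a) For all $x,x'$ and $\xi\in\partial v(x)$,*
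$$\frac\sigma2\|y^*(x')-y^*(x)\|^2\le v(x')-v(x)-\langle\xi,x'-x\rangle+\frac\rho2\|x'-x\|^2. \tag{5}$$

*(b) The map $y^*$ is absolutely continuous on every segment. If $\|e\|=1$ and the subgradients of $v$ on $[x,x+le]$ have norm at most $G$, then*
$$\int_0^l\|\partial_ey^*(x+\tau e)\|^2\,d\tau\le\frac{2G+\rho l}{\sigma}.$$

*(c) The map $y^*$ is differentiable almost everywhere and belongs to $W^{1,2}_{\rm loc}$. If $x$ is uniform on a ball of radius $r$ on which the subgradients of $v$ have norm at most $G$, then*
$$\mathbb E\|Dy^*(x)\|_F^2\le\frac n\sigma\Big(\frac Gr+\rho\Big). \tag{6}$$

**Proposition 1** (Converse).

*(a) Let $v+\frac\rho2\|\cdot\|^2$ be finite and convex, and let $Y:\mathbb R^n\to\mathbb R^m$ satisfy (5) in place of $y^*$. Then some $g$ satisfying AS1 has value function $v$ and solution map $Y$.*

*(b) Let $n=1$ and $\rho=0$. The solution maps of LLs that satisfy AS1 and have a Lipschitz value function are exactly the locally absolutely continuous maps with derivative in $L^2(\mathbb R)$.*

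Both results are proved in Appendix A. By Proposition 1(b), the hypotheses do not imply $y^*\in W^{1,p}_{\rm loc}$ for any $p>2$.

## 4 Randomized penalty algorithm

**Inexact solves.** Put $\hat\rho:=2\rho+\sigma$. A *$\nu$-solve* at $(x,t)$ returns a vector $\hat\xi_t(x)$ such that
$$v_t(x')\ge v_t(x)+\langle\hat\xi_t(x),x'-x\rangle-\frac{\hat\rho}2\|x'-x\|^2-\nu\qquad\text{for all }x'. \tag{7}$$
Section 6 obtains such a vector from a primal–dual pair with a small gap. Following (3), define the penalty gradient
$$h(x):=\gamma\big(\hat\xi_{1/\gamma}(x)-\hat\xi_0(x)\big).$$

For exact solves, AS3 gives the pointwise bound $\|h\|\le2\gamma G$, which grows with $\gamma$. The next theorem removes this growth in mean square. Set
$$M_r^2:=2nL_c^2\Big(1+\frac{G/r+\rho}{\sigma}\Big).$$

**Theorem 2** (Uniform second moment). *Assume AS1–AS3, and let $x$ be uniform on $\mathbb B_r(w)$.*

*(a) For every $\gamma\ge1/t_0$,*
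$$0\le\varphi-\Phi_\gamma\le\frac{L_c^2}{\sigma\gamma},\qquad\mathbb E\|\nabla\Phi_\gamma(x)\|^2\le M_r^2.$$

*(b) Let $0<\beta\le M_r$ and choose*
$$\gamma\ge\max\Big\{\frac1{t_0},\frac{\sqrt nL_c^2}{\sigma r\beta}\Big\},\qquad\lambda=\min\Big\{G,\frac{\beta^2}{12nG\gamma^2}\Big\},\qquad\nu\le\frac{\lambda^2}{8(\sqrt nG/r+\hat\rho)}. \tag{8}$$
*Then $\|\mathbb Eh(x)-\nabla\varphi^r(w)\|\le2\beta$ and $\mathbb E\|h(x)\|^2\le4M_r^2$.*

*Proof.* See Appendix B. $\square$

**Corollary 1** (Estimation cost). *Assume AS1–AS3, let $0<\epsilon\le M_r$, and use (8) with $\beta=\epsilon/4$. The average of $\lceil6M_r^2/\epsilon^2\rceil$ independent penalty gradients estimates $\nabla\varphi^r(w)$ with mean squared error at most $\epsilon^2$.*

*Proof.* The squared bias is at most $\epsilon^2/4$ and the variance is at most $2\epsilon^2/3$. $\square$

**Algorithm 1: Randomized value-function penalty method.**

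*Input:* $x^1$; radii $r,D$; stepsize $\alpha$; penalty $\gamma$; tolerance $\nu$; counts $K,T$.

For $k=1,\dots,K$:

1. Set $x\leftarrow x^k$ and $d\leftarrow0$.
2. For $j=1,\dots,T$:
   - Draw $s$ uniformly from $[0,1]$ and put $w^k_j=x+sd$.
   - Draw $q$ uniformly from $\mathbb B_r(w^k_j)$ and compute $h(q)$ with two $\nu$-solves.
   - Set $x\leftarrow x+d$, then $d\leftarrow\operatorname{proj}_{\mathbb B_D(0)}(d-\alpha h(q))$.
3. Set $x^{k+1}\leftarrow x$.

*Output:* $x^{\hat k}$, with $\hat k$ uniform on $\{1,\dots,K\}$.

## 5 Convergence analysis

**Theorem 3** (Stationarity of the hyperobjective). *Assume AS1–AS3. Let $\delta>0$ and $0<\epsilon\le L_c$, and let $\Delta>0$ be a finite upper bound on $\max_{\mathbb B_\delta(x^1)}\varphi-\inf\varphi$. Run Algorithm 1 with $r=\delta/2$, with (8) for $\beta=\epsilon/12$, and with*
$$T=\Big\lceil\frac{144M_r^2}{\epsilon^2}\Big\rceil,\qquad K=\Big\lceil\frac{6\Delta}{\delta\epsilon}\Big\rceil,\qquad D=\frac\delta{2T},\qquad\alpha=\frac D{2M_r\sqrt T}.$$
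*Then*
$$\mathbb E\operatorname{dist}\big(0,\partial_\delta\varphi(x^{\hat k})\big)\le\mathbb E\Big\|\frac1T\sum_{j=1}^T\nabla\varphi^r(w_j^{\hat k})\Big\|\le\epsilon. \tag{9}$$
*The number of $\nu$-solves is*
$$2KT=O\Big(\Big(1+\frac\Delta{\delta\epsilon}\Big)\frac{nL_c^2}{\epsilon^2}\Big(1+\frac{G/\delta+\rho}{\sigma}\Big)\Big).$$

*Proof.* See Appendix C. $\square$

The middle term of (9) matters for non-Lipschitz functions. Large gradients on a tiny set can inflate $\partial_\delta\varphi$, whereas this term averages over full balls of radius $\delta/2$.

**Remark 2** (When the dimension disappears). Suppose also that $\operatorname{dom}g(x,\cdot)$ is fixed, that $g$ is differentiable in $x$ there, and that $\nabla_xg(x,\cdot)$ is $L_x$-Lipschitz. This is the regularity available for fixed non-smooth terms, and for smoothly parameterized weights multiplying Lipschitz regularizers.

The function $(g+tf)(\cdot,y_t(x))$ touches $v_t$ from above at $x$, so an exact solve returns $\nabla_x(g+tf)(x,y_t(x))$. By (11) below, $\|h\|\le L_c(1+L_x/\sigma)$. Using this bound in place of $2M_r$ gives a dimension-free $O(\delta^{-1}\epsilon^{-3})$ count of exact solves. Theorem 5 shows that no such improvement holds in general.

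## 6 Inner solvers

For the model (4), write $\ell_t:=\ell+tf$. The duality gap of $(\hat y,\hat u)\in\operatorname{dom}g_n\times\mathcal U$ is
$$\mathrm{gap}:=(g+tf)(x,\hat y)-\min_y\{g_n(y)+\ell_t(x,y,\hat u)\}.$$

**Lemma 2** (From a duality gap to a solve). *Under the hypotheses of Lemma 1 and AS2, let $t\in[0,t_0]$. Then $\hat\xi=\nabla_x\ell_t(x,\hat y,\hat u)$ satisfies (7) with $\nu=3\,\mathrm{gap}$.*

*Proof.* Let $\tilde y$ attain the minimum above. Put $\tilde\xi=\nabla_x\ell_t(x,\tilde y,\hat u)$ and $\rho_1=\hat\rho/2$. The function $\ell_t(\cdot,\cdot,\hat u)+\frac{\rho_1}2\|x\|^2$ is convex, and $-\nabla_y\ell_t(x,\tilde y,\hat u)\in\partial g_n(\tilde y)$. Hence
$$v_t(x')\ge v_t(x)-\mathrm{gap}+\langle\tilde\xi,x'-x\rangle-\tfrac{\rho_1}2\|x'-x\|^2.$$
Strong convexity gives $\|\hat y-\tilde y\|^2\le2\,\mathrm{gap}/\sigma$. Therefore
$$\|\hat\xi-\tilde\xi\|^2\le2(L+\sigma/2)^2\,\mathrm{gap}/\sigma\le4\rho_1\,\mathrm{gap}.$$
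By Young's inequality, $\langle\hat\xi-\tilde\xi,x'-x\rangle\le\frac{\rho_1}2\|x'-x\|^2+2\,\mathrm{gap}$. This proves (7). $\square$

Any solver that controls the duality gap can thus be used. It need not approximate a particular multiplier. With the smallest $\gamma$ allowed by (8), the required gap is inverse polynomial in $n$, $1/\delta$ and $1/\epsilon$.

## 7 Lower bounds

A *local query* at $x$ reveals $f(x',y)$ and $g(x',y)$ for all $y$ and all $x'$ arbitrarily close to $x$. Formally, it returns their germs in $x$. It determines exact LL solves for every $t$, the hypergradient if it exists, and all higher derivatives that exist.

Let $\mathcal P_n$ be the class of problems satisfying AS1–AS3 with $\sigma=1/2$ and $\rho=G=L_c=L_f=C_0$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 4** (The penalty estimator is minimax optimal). *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $r>0$ and $e^{-n/16}\le\epsilon\sqrt r\le c$. Suppose a randomized algorithm makes at most $N$ local queries and estimates $\nabla\varphi^r(0)$ with mean squared error at most $\epsilon^2$ on every problem in $\mathcal P_n$. Then*
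$$N\ge\frac{cn}{r\epsilon^2}.$$

For $r\le1$, this matches Corollary 1 simultaneously in $n$, $r$ and $\epsilon$. Exact differentiation of the solution map therefore saves at most a constant factor in the number of queries.

**Theorem 5** (No dimension-free rate). *There are absolute constants $c,\delta_0,n_0>0$ with the following property. For $n\ge n_0$, consider a randomized algorithm making at most $c(n/\log n)^{1/5}$ local queries. There is a problem in $\mathcal P_n$, with $m=2$ and $\max_{\mathbb B_1(0)}\varphi-\inf\varphi\le C_0$, on which its output fails to be $(\delta_0,1/20)$-stationary with probability at least $1/2$.*

The proofs are in Appendices D and E. Neither restricts where the algorithm may query.

## 8 Representative instances

In each example, $f$ satisfies AS2.

### 8.1 Example I: learning an analysis operator

**Model.** Let $g=g_s(y)+\|A(x)y\|_1+g_n(y)$. Here $A$ is affine in $x$, $g_s$ is smooth and strongly convex, and $g_n$ is closed and convex with $g_n(0)$ finite. This includes (1) and fused-Lasso models with learned filters.

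**Mapping to the theory.** Take $\ell=g_s(y)+\langle u,A(x)y\rangle$ with $\|u\|_\infty\le1$. Lemma 1 gives AS1. Comparison with $y=0$ bounds $\|y_t(x)\|$ uniformly in $x$ and $t\le t_0$. For such $y$, the function $(g+tf)(\cdot,y)$ is uniformly Lipschitz, which gives AS3. No rank condition on $A(x)$ is needed.

### 8.2 Example II: moving constraints

**Model.** Minimize $g_s(x,y)$ over a compact convex set $\mathcal Y$, subject to finitely many constraints $c_i(x,y)\le0$. Assume that $g_s$ is uniformly strongly convex in $y$ and that each $c_i$ is convex in $y$. Assume also that these functions have bounded first and second derivatives on $\mathbb R^n\times\mathcal Y$, and that Slater's condition holds with a margin independent of $x$.

**Mapping to the theory.** For $t\le t_0$, the multipliers have $\ell_1$-norm at most a constant $\Lambda$. Replacing the constraints by $(\Lambda+1)\max\{0,\max_ic_i\}$ changes neither $y_t$ nor $v_t$. The resulting objective has the form (4) and is uniformly Lipschitz in $x$. Thus AS1 and AS3 hold, even if the active constraints are linearly dependent.

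## 9 Concluding remarks

When the UL variable enters the non-smooth terms, Lipschitz sensitivity is lost, but under AS1 square-integrable sensitivity remains. Together with AS2–AS3, this suffices for a polynomial stationarity rate for the true hyperobjective. It also makes the value-function penalty an optimal estimator of the smoothed hypergradient in the range of Theorem 4.

**Limitations.** The UL variable is unconstrained, and complexity is counted in LL solves. Theorems 3 and 5 leave a gap between $n$ and roughly $n^{1/5}$. The lower bounds concern the whole class $\mathcal P_n$, and structured subclasses such as Example I may be easier.

**Future work.** The main open problem is the exact dependence of the optimization complexity on $n$ and $\delta$. A version with a constant number of inner steps per outer update would also be useful.

## A Proofs of Theorem 1 and Proposition 1

**Step 1: the pointwise inequality.** Let $y=y^*(x)$, $y'=y^*(x')$ and $\tau\in(0,1)$. Evaluate $g+\frac\rho2\|x\|^2$ at $(1-\tau)(x,y)+\tau(x',y')$. AS1 gives
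$$\tilde v(x+\tau(x'-x))\le(1-\tau)\tilde v(x)+\tau\tilde v(x')-\tfrac\sigma2\tau(1-\tau)\|y'-y\|^2.$$
The left side is at least $\tilde v(x)+\tau\langle\xi+\rho x,x'-x\rangle$. Subtract $\tilde v(x)$, divide by $\tau$ and let $\tau\downarrow0$. This proves (5), and hence the continuity of $y^*$.

**Step 2: segments.** Let $\xi(x)$ be the element of least norm in $\partial v(x)$, which is a Borel selection. Adding (5) to its version with $x,x'$ exchanged yields
$$\sigma\|y^*(x')-y^*(x)\|^2\le\langle\xi(x')-\xi(x),x'-x\rangle+\rho\|x'-x\|^2.$$
Apply this on each interval of a partition $0=\tau_0<\dots<\tau_J=l$ and divide by its length. The right side telescopes:
$$\sum_{j=1}^J\frac{\|y^*(x+\tau_je)-y^*(x+\tau_{j-1}e)\|^2}{\tau_j-\tau_{j-1}}\le\frac{\langle\xi(x+le)-\xi(x),e\rangle+\rho l}{\sigma}.$$
The left side is the squared $L^2$ norm of the derivative of the piecewise linear interpolant. These interpolants converge uniformly as the mesh vanishes. By weak compactness, $y^*$ is absolutely continuous on the segment and
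$$\sigma\int_0^l\|\partial_ey^*(x+\tau e)\|^2d\tau\le\langle\xi(x+le)-\xi(x),e\rangle+\rho l. \tag{10}$$
This proves (b).

**Step 3: balls.** Integrate (10) over the chords of a ball $\mathbb B$ parallel to the $i$th axis. With outward normal $\theta$,
$$\sigma\int_{\mathbb B}\|\partial_iy^*\|^2\le\int_{\partial\mathbb B}\xi_i\theta_i+\rho|\mathbb B|.$$
Sum over $i$ and use $\langle\xi,\theta\rangle\le G$ and $|\partial\mathbb B|=n|\mathbb B|/r$. This gives (6). A continuous map that is absolutely continuous on lines and has locally square-integrable partial derivatives belongs to $W^{1,2}_{\rm loc}$ [20].

**Step 4: differentiability.** By Alexandrov's theorem, a finite convex function has a second-order expansion almost everywhere [20]. At such a point $x$ for $\tilde v$, inequality (5) gives $\|y^*(x')-y^*(x)\|=O(\|x'-x\|)$. Stepanov's theorem states that a map is differentiable at almost every point where this holds [21, 3.1.9]. This completes the proof of Theorem 1.

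**Step 5: the converse.** For Proposition 1(a), define
$$g(x,y)=\sup_{z}\Big\{v(z)+\langle\xi(z),x-z\rangle-\tfrac\rho2\|x-z\|^2+\tfrac\sigma2\|y-Y(z)\|^2\Big\}.$$
The function in AS1 is then a supremum of affine functions. Taking $z=x$ gives $g(x,y)\ge v(x)+\frac\sigma2\|y-Y(x)\|^2$, while (5) gives $g(x,Y(x))\le v(x)$.

For (b), necessity follows from Theorem 1(b). For sufficiency, let $\mathcal M$ be the uncentered Hardy–Littlewood maximal function of $\|Y'\|$. The maximal theorem gives $\mathcal M\in L^2(\mathbb R)$. Choose $v$ with $v'(x)=\sigma\int_0^x\mathcal M^2$, so that $v$ is convex and Lipschitz. Between $x$ and $x'$ we have $\mathcal M\ge\|Y(x')-Y(x)\|/|x'-x|$. Integrating $v''=\sigma\mathcal M^2$ twice yields (5) with $\rho=0$. Now apply (a). $\square$

## B Proof of Theorem 2

**Step 1: the penalty is an average of hyperobjectives.** Put $\psi_s(x)=f(x,y_s(x))$ and $t=1/\gamma$. Testing each minimizer in the other problem gives
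$$(s'-s)\psi_{s'}\le v_{s'}-v_s\le(s'-s)\psi_s\qquad(0\le s<s'\le t).$$
Since $-t\nabla_yf(x,y_t)\in\partial_yg(x,y_t)$, strong convexity implies
$$\|y_t(x)-y_0(x)\|\le tL_c/\sigma. \tag{11}$$
Consequently $0\le\varphi-\Phi_\gamma\le\psi_0-\psi_t\le tL_c^2/\sigma$. Moreover, $S_J:=\frac1J\sum_{j=0}^{J-1}\psi_{jt/J}$ satisfies
$$0\le S_J-\Phi_\gamma\le(\psi_0-\psi_t)/J.$$
Thus $S_J\to\Phi_\gamma$ uniformly.

**Step 2: the energy bound.** Apply Theorem 1 to $g+sf$, with constants $\sigma/2$, $\rho+\sigma/2$ and $G$. By the chain rule, $\psi_s\in W^{1,2}_{\rm loc}$ and
$$\mathbb E\|\nabla\psi_s(x)\|^2\le L_c^2\big(1+\mathbb E\|Dy_s(x)\|_F^2\big)\le L_c^2\Big(1+n+\frac{2n(G/r+\rho)}\sigma\Big)\le M_r^2.$$
The bound passes to $S_J$ by convexity and to $\Phi_\gamma$ by weak lower semicontinuity. This proves (a).

**Step 3: inexact solves.** Fix $s\in\{0,t\}$ and put $H=\sqrt nG/r$. Applying (2) to differences of translates of $v_s$ shows that $\nabla v_s^r$ is $H$-Lipschitz. We may assume that $\nu$ equals its upper bound in (8). Set $a=\sqrt{2\nu/(H+\hat\rho)}$, so that $(H+\hat\rho)a+2\nu/a=\lambda$.

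Both $\hat\xi_s(x)$ and, almost surely, $\nabla v_s(x)$ satisfy (7). Test it at $x'=x\pm ae_i$. Their $i$th coordinates then lie in a common interval of length
$$\Lambda_i=\frac{v_s(x+ae_i)-2v_s(x)+v_s(x-ae_i)}a+\hat\rho a+\frac{2\nu}a.$$
AS3 gives $0\le\Lambda_i\le2G+\lambda\le3G$. Smoothness of $v_s^r$ gives $\mathbb E\Lambda_i\le\lambda$. Hence
$$\mathbb E\|\hat\xi_s(x)-\nabla v_s(x)\|^2\le3nG\lambda\le\frac{\beta^2}{4\gamma^2},$$
and therefore $\mathbb E\|h(x)-\nabla\Phi_\gamma(x)\|^2\le\beta^2$.

**Step 4: conclusion.** Part (a) now gives $\mathbb E\|h\|^2\le(M_r+\beta)^2\le4M_r^2$. By (2),
$$\|\mathbb Eh-\nabla\varphi^r(w)\|\le\beta+\|\nabla(\Phi_\gamma-\varphi)^r(w)\|\le\beta+\frac{\sqrt nL_c^2}{r\sigma\gamma}\le2\beta.\qquad\square$$

## C Proof of Theorem 3

We follow [15] and keep track of the bias. Put $M=2M_r$. Within epoch $k$, write $x_j,d_j,w_j,h_j$ for the quantities used in step $j$.

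**Step 1: regret.** For $\|u\|\le D$, nonexpansiveness of the projection gives
$$2\alpha\langle h_j,d_j-u\rangle\le\|d_j-u\|^2-\|d_{j+1}-u\|^2+\alpha^2\|h_j\|^2.$$
Sum, use $d_1=0$, optimize over $u$, and take expectations:
$$\mathbb E\sum_j\langle h_j,d_j\rangle\le-D\,\mathbb E\Big\|\sum_jh_j\Big\|+DM\sqrt T.$$

**Step 2: descent.** The point $w_j$ is uniform on the segment from $x_j$ to $x_j+d_j$. By Theorem 2,
$$\mathbb E[\varphi^r(x_j+d_j)-\varphi^r(x_j)]=\mathbb E\langle\nabla\varphi^r(w_j),d_j\rangle\le\mathbb E\langle h_j,d_j\rangle+2\beta D.$$
Let $\bar g_k=\frac1T\sum_j\nabla\varphi^r(w_j)$. The deviations of the $h_j$ from their conditional means are martingale differences with second moments at most $M^2$. Therefore
$$\mathbb E\Big\|\sum_jh_j\Big\|\ge T\,\mathbb E\|\bar g_k\|-2\beta T-M\sqrt T.$$
Combining the three inequalities,
$$\mathbb E[\varphi^r(x^{k+1})-\varphi^r(x^k)]\le DT\Big(-\mathbb E\|\bar g_k\|+4\beta+\frac{2M}{\sqrt T}\Big).$$

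**Step 3: telescoping.** Since $DT=\delta/2$ and $\varphi^r(x^1)-\inf\varphi^r\le\Delta$,
$$\mathbb E\|\bar g_{\hat k}\|\le\frac{2\Delta}{\delta K}+4\beta+\frac{2M}{\sqrt T}\le\epsilon.$$

**Step 4: Goldstein stationarity.** By Theorem 1, $\varphi\in W^{1,2}_{\rm loc}$, and its weak gradient equals its classical gradient almost everywhere. Thus $\nabla\varphi^r(w_j)$ is the average of $\nabla\varphi$ over $\mathbb B_r(w_j)\subseteq\mathbb B_\delta(x^k)$. Hence $\bar g_k\in\partial_\delta\varphi(x^k)$. $\square$

## D Proof of Theorem 4

Both lower bounds use the following device. Fix a smooth odd function $\omega$ with $\omega(y)=y$ on $[-1,1]$, $0\le\omega'\le1$, $|\omega''|\le1/8$, and compactly supported $\omega'$. Let $C_\omega=\max\{8,\sup|\omega|\}$.

**Lemma 3** (Prescribing a solution map). *Let $B:\mathbb R^n\to[-\mu,\mu]$ be $C^2$, and put $T_B(x,y)=-\mu B(x)\,\omega(y/\mu)$. For $\kappa\in[0,1]$, the function $y^2/2+\kappa T_B(x,y)$ is minimized at $y=\kappa B(x)$. Moreover,*
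$$\partial^2_{(e,\eta)}T_B\ge-C_\omega\big(\mu|\partial_e^2B|+(\partial_eB)^2\big)-\eta^2/4.$$

*Proof.* The second derivative is $-\mu\omega\,\partial_e^2B-2\omega'\eta\,\partial_eB-(B/\mu)\omega''\eta^2$. Use $2|\eta\,\partial_eB|\le8(\partial_eB)^2+\eta^2/8$. The function of $y$ is thus strictly convex, and its derivative vanishes at $\kappa B(x)$. $\square$

**Step 1: the instances.** Take unit vectors $c_1,\dots,c_J$ and signs $s_1,\dots,s_J$. Put $w=r/(3n)$ and
$$\ell_j(x)=\frac{\langle c_j,x\rangle-r/2}{w},\qquad U=w\log\Big(1+\sum_ie^{\ell_i}\Big),\qquad\pi_j=\frac{e^{\ell_j}}{1+\sum_ie^{\ell_i}}.$$
With $b(p)=\max\{p-\frac23,0\}^3$ and $\mu=\sqrt w$, define
$$B=\mu\sum_js_jb(\pi_j),\qquad g=\tfrac12y^2+4C_\omega U+T_B,\qquad f=y.$$
Near any $x$, only an index with $\pi_j(x)>1/2$ can contribute to $B$. There is at most one such index. Given the $c_j$, a local query therefore reveals at most one sign.

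Let $X$ equal $\langle c_j,e\rangle$ with probability $\pi_j$, and zero with the remaining probability. Then
$$\partial_e^2U=\frac{\operatorname{Var}X}w,\qquad\partial_e\pi_j=\frac{\pi_j(\langle c_j,e\rangle-\mathbb EX)}w,\qquad\partial_e^2\pi_j=\frac{\pi_j\big((\langle c_j,e\rangle-\mathbb EX)^2-\operatorname{Var}X\big)}{w^2}.$$
Both $(\partial_e\pi_j)^2$ and $|\partial_e^2\pi_j|$ are at most $\partial_e^2U/w$. Since $|b'|\le1/3$ and $|b''|\le2$ on $[0,1]$,
$$\mu|\partial_e^2B|+(\partial_eB)^2\le4\,\partial_e^2U.$$
Lemma 3 gives AS1 with $\sigma=1/2$ and $\rho=0$, and shows that $\varphi=B$. Also $\|\nabla U\|\le1$ and $\mu\|\nabla B\|\le1$, so $\nabla_xg$ is uniformly bounded. The problem lies in $\mathcal P_n$.

**Step 2: spherical caps.** The coordinate $\theta_1$ has density $p(\tau)\propto(1-\tau^2)^{(n-3)/2}$, with normalizing factor at most $\sqrt n$. Let
$$q=\mathbb E\min\{1,e^{3n(\theta_1-1/2)}\}.$$
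Log-concavity gives $p(\tau)\le p(\frac12)\exp(-\frac23(n-3)(\tau-\frac12))$, and hence $q\le Cp(\frac12)/n$. For large $n$, we also have $p\ge c\,p(\frac12)$ on $[\frac12,\frac12+\frac2n]$. Therefore, for large $n$,
$$\mathbb P(\theta_1\ge\tfrac12+\tfrac1n)\ge cq,\qquad\mathbb P(\theta_1\ge\tfrac12)\le q,\qquad nq\le e^{-n/8}. \tag{12}$$

Choose $J=\lfloor1/(2q)\rfloor$ and draw the $c_j$ independently and uniformly from the sphere. Define
$$p_j=\mathbb E_\theta[b(\pi_j(r\theta))\theta].$$
The integrand vanishes unless $\langle c_j,\theta\rangle>1/2$, so $\|p_j\|\le q$. By rotational invariance,
$$\mathbb E[p_j\mid c_j]=\bar m\,c_j,\qquad\bar m=\mathbb E[b(\pi_1(r\theta))\langle c_1,\theta\rangle].$$

For fixed $\theta$, Markov's inequality applied to $\sum_{i\ge2}\min\{1,e^{\ell_i(r\theta)}\}$ shows that $\sum_{i\ge2}e^{\ell_i(r\theta)}\le1$ with probability at least $1/2$. If also $\langle c_1,\theta\rangle\ge\frac12+\frac1n$, then $\pi_1\ge e^3/(2+e^3)$ and $b(\pi_1)\ge1/100$. These two events are independent. By (12), $\bar m\ge cq$, and so $J\bar m\ge c$.

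**Step 3: a hidden direction.** Draw $d$ uniformly from $\{\pm n^{-1/2}\}^n$. Given $d$ and the $c_j$, draw the signs independently with means
$$\beta\operatorname{clip}(\sqrt n\langle c_j,d\rangle),\qquad\text{where }\sqrt{nq}\le\beta\le\tfrac12.$$
Put $S=\sqrt{nw}/r=(3r)^{-1/2}$. By (2), the target is
$$\Gamma:=\nabla\varphi^r(0)=\sqrt nS\sum_js_jp_j.$$
The variable $Z=\sqrt n\,\theta_1$ has $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$, so $\mathbb E[Z\operatorname{clip}Z]\ge c$. Hence, for an absolute $c_*\in(0,1]$,
$$\mathbb E\langle\Gamma,d\rangle=\beta SJ\bar m\,\mathbb E[Z\operatorname{clip}Z]\ge c_*\beta S. \tag{13}$$

Given $d$ and the $c_j$, the conditional mean of $\varphi$ is bounded by $\beta\mu$. By (2), the conditional mean of $\Gamma$ has norm at most $\beta S$. Its conditional variance is at most $nS^2Jq^2\le\beta^2S^2$. Thus
$$\mathbb E\|\Gamma\|^2\le2\beta^2S^2. \tag{14}$$

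**Step 4: information.** Let the transcript $\mathcal T$ consist of the $c_j$, the algorithm's seed, and the at most $N$ distinct signs it reads. Let $P_d$ be its law given $d$, and let $d^{(i)}$ be $d$ with coordinate $i$ flipped.

Two signs with means $a,a'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(a-a')^2$. Flipping $d_i$ changes the mean of $s_j$ by at most $2\beta|(c_j)_i|$. Since $\|c_j\|=1$, the chain rule gives
$$\sum_{i=1}^n\mathrm{KL}(P_d\,\|\,P_{d^{(i)}})\le\tfrac{16}3\beta^2N.$$
Let $P_\pm$ be the transcript densities given the sign of $d_i$. Squared Hellinger distance is at most KL, and KL is jointly convex. Therefore
$$\mathbb E\big(\mathbb E[\sqrt nd_i\mid\mathcal T]\big)^2=\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le2\,\mathbb E_d\mathrm{KL}(P_d\,\|\,P_{d^{(i)}}).$$
Summing over $i$,
$$\mathbb E\|\mathbb E[d\mid\mathcal T]\|^2\le11\beta^2N/n. \tag{15}$$

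**Step 5: conclusion.** Take $\beta=2\epsilon/(c_*S)$. By (12), the assumed range of $\epsilon\sqrt r$ makes this choice admissible. Let $\hat\Gamma$ be the estimate. Equations (13) and (14) give $\mathbb E\langle\hat\Gamma,d\rangle\ge\epsilon$ and $\mathbb E\|\hat\Gamma\|^2\le C\epsilon^2$. By (15),
$$\epsilon\le\mathbb E\langle\hat\Gamma,\mathbb E[d\mid\mathcal T]\rangle\le C\epsilon\beta\sqrt{N/n}.$$
Hence $N\ge cn/\beta^2\ge cn/(r\epsilon^2)$. $\square$

## E Proof of Theorem 5

The hyperobjective will increase along a combination of $N$ hidden directions. Each query reveals only one new direction, along which the slope is of order $\sqrt N$.

**Step 1: building blocks.** Let $N$ be large and put $\lambda=N^{-5/2}$. For orthonormal $a_1,\dots,a_N$, set $z_j=\langle a_j,x\rangle$ and $\zeta_j=z_j/\lambda$, with the convention $\zeta_0=2$. Let $x^\perp$ be the component of $x$ orthogonal to all $a_j$.

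Fix the following smooth functions.

- The cutoff $\chi$ is even and nonincreasing on $[0,\infty)$. It equals 1 on $[-1,1]$ and 0 outside $(-2,2)$. Put $\bar\chi=1-\chi$.
- Let $P(\zeta)=\int_0^\zeta\chi(\tau/2)\,d\tau$, so that $|P|\le4$.
- Define $H$ by $H(0)=0$ and $H'(\zeta)=2P(\zeta/2)\chi(\zeta/N^2)$. It is nondecreasing in $|\zeta|$ and equals $\zeta^2/2$ on $[-4,4]$. Also $H\le16N^2$, $|H'|\le8$ and $H''\ge-C/N^2$.
- The function $\Lambda$ is convex, vanishes on $(-\infty,\frac14]$, and has derivative 1 on $[\frac12,\infty)$.

Define
$$B_1=\sqrt N\lambda\sum_{j=1}^N\bar\chi(\zeta_{j-1})\big(P(\zeta_j)+4\operatorname{sign}\zeta_{j-1}\big),\qquad B_2=\int_0^{z_N}\bar\chi(\tau/\lambda)\chi(\tau)\,d\tau,$$
$$U=N^2\lambda^2\sum_{j=1}^N\Lambda\big(H(\zeta_{j-1})+H(\zeta_j)\big)+|B_2|.$$
These functions are smooth, because $\bar\chi$ vanishes near zero. They satisfy $|B_1|\le\mu_1:=8/N$ and $|B_2|\le\mu_2:=2$. Since $|P|\le4$ and $\zeta\bar\chi'(\zeta)\ge0$, both $B_i$ are nondecreasing in every $z_j$.

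**Step 2: curvature.** Call $j$ *live* if $|\zeta_j|\le4$ and $\max\{|\zeta_{j-1}|,|\zeta_j|\}\ge1$. For a direction $e$, let $E=\sum_{j\text{ live}}\langle a_j,e\rangle^2$.

The first and second partial derivatives of $B_1$ vanish unless all indices involved are live. They are $O(\sqrt N)$ and $O(\sqrt N/\lambda)$, respectively, and the Hessian is tridiagonal. Therefore
$$\mu_1|\partial_e^2B_1|+(\partial_eB_1)^2\le CN^2E.$$
For live $j$, the $j$th term of $U$ has $\Lambda'=1$ and $H''(\zeta_j)=1$. Direct differentiation also gives $\partial_e^2|B_2|\ge|\partial_e^2B_2|-C\|e\|^2$. Hence
$$\partial_e^2U\ge N^2E+|\partial_e^2B_2|-C\|e\|^2.$$
By the choice of $\lambda$, the quantities $U$, $\|\nabla U\|$ and $\mu_i\|\nabla B_i\|$ are bounded by absolute constants.

Take a sufficiently large absolute constant $C_1$ and put
$$W(x,y)=C_1U(x)+T_{B_1}(x,y_1)+T_{B_2}(x,y_2),$$
using $\mu_i$ in $T_{B_i}$. Then $W$ and $\nabla W$ are uniformly bounded. By Lemma 3,
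$$\partial^2_{(e,\eta)}W\ge-C\|e\|^2-\|\eta\|^2/4.$$

**Step 3: the instance.** To handle queries of large norm, define
$$\varrho(x)=\Big(1+\|x\|^2-\sum_jz_j^2\bar\chi(\zeta_j)\Big)^{1/2}=\Big(1+\|x^\perp\|^2+\sum_jz_j^2\chi(\zeta_j)\Big)^{1/2}.$$
Its Hessian is uniformly bounded. Its gradient is $x^\perp/\varrho$ plus a vector of norm $O(\lambda\sqrt N)$ in the span of the $a_j$. In particular, $\varrho$ is 2-Lipschitz for large $N$.

Fix a smooth $\kappa$ with values in $[0,1]$, equal to 1 on $[1,3]$ and to 0 on $[4,\infty)$. Fix a smooth nondecreasing $R$ with $R'=1+3\sup|\kappa'|$ on $[1,6]$ and $R'=0$ on $[7,\infty)$. Set
$$g=\tfrac12\|y\|^2+\kappa(\varrho)W,\qquad f=y_1+y_2+f_0(x),\qquad f_0=R(\varrho)+\tfrac18\sqrt{1+\|x\|^2}.$$
The product rule and Young's inequality give $\partial^2_{(e,\eta)}g\ge\|\eta\|^2/2-C\|e\|^2$. Also $\nabla_xg$, $\nabla f$ and $\nabla^2f$ are uniformly bounded. The problem thus lies in $\mathcal P_n$. By Lemma 3,
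$$\varphi=\kappa(\varrho)(B_1+B_2)+f_0.$$
Since $|B_1+B_2|\le3$, the initial gap is bounded by an absolute constant.

**Step 4: non-stationarity.** Let $\delta_0=\min\{1/4,1/(18C_0)\}$. We claim that $x$ is not $(\delta_0,1/20)$-stationary if $|z_N|\le\lambda/4$ or $\varrho(x)\ge5$. In each case we give one direction $e$ that works for all $x'\in\mathbb B_{\delta_0}(x)$.

*Case $\varrho(x)\le5/2$.* Here $\kappa(\varrho)=1$ on the ball. Take $e=a_N+N^{-1/2}\sum_ja_j$, so that $\|e\|\le2$.

If some $j\ge1$ has $|\zeta_j(x')|\le2$, take the first one. Then $|\zeta_{j-1}(x')|\ge2$, so $\partial B_1/\partial z_j\ge\sqrt N$. Otherwise $2\lambda<|z_N(x')|\le1$, so $\partial B_2/\partial z_N=1$. By monotonicity, $\partial_e(B_1+B_2)\ge1$ in both situations. Since $|\partial_ef_0|\le\frac14+O(\lambda\sqrt N)$, we obtain $\partial_e\varphi(x')\ge1/2$.

*Case $5/2<\varrho(x)<5$.* Here $\|x^\perp\|\ge2$. Take $e=x^\perp/\|x^\perp\|$. Then $\partial_eB_i=0$, $\langle x',e\rangle\ge7/4$ and $\varrho(x')\le11/2$. It follows that $\partial_e\varrho(x')\ge1/4$, and
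$$\partial_e\varphi(x')\ge\big(R'+\kappa'(B_1+B_2)\big)\partial_e\varrho(x')\ge1/4.$$

*Case $\varrho(x)\ge5$.* Here $\varphi=f_0$ near the ball and $\|x^\perp\|\ge4$. Take $e=x/\|x\|$. Since $\varrho\,\langle\nabla\varrho,x\rangle=\|x^\perp\|^2+O(N\lambda^2)\ge0$, we have $\partial_ef_0(x)\ge1/9$. The gradient of $f_0$ is $C_0$-Lipschitz, so $\partial_e\varphi(x')\ge1/18$.

In all three cases, every element of $\partial_{\delta_0}\varphi(x)$ has norm at least $1/18$.

**Step 5: one direction per query.** The definitions give two locality properties.

1. Suppose $k\le N$ and $|z_j|\le\lambda/4$ for all $j\ge k$. Near $x$, the terms of $B_1$ and $U$ with index above $k$ vanish. So do $B_2$ and the terms with $j\ge k$ in the first formula for $\varrho$. The answer is that of a truncated problem involving only $a_1,\dots,a_k$.
2. Suppose $\|x^\perp\|>7$. Near $x$, the problem coincides with a fixed problem involving none of the $a_j$.

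Draw $(a_1,\dots,a_N)$ uniformly among orthonormal frames. Consider an algorithm with $N-1$ queries, and regard its output as an $N$th query.

We simulate its run as follows. Let $b^k$ be the component of its $k$th query orthogonal to $a_1,\dots,a_{k-1}$. If $\|b^k\|\le8$, answer with the truncated problem of property 1. Otherwise, answer with the fixed problem of property 2.

In this simulation, $b^k$ depends only on the seed and on $a_1,\dots,a_{k-1}$. Given these, each $a_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. The spherical tail bound and a union bound show that
$$|\langle a_j,b^k\rangle|\le\frac\lambda{32}\|b^k\|\qquad(1\le k\le j\le N) \tag{16}$$
holds with probability at least
$$1-2N^2\exp\Big(-\frac{n-N}{2048N^5}\Big).$$
This is at least $1/2$ for $N=\lfloor c(n/\log n)^{1/5}\rfloor+1$, with $c$ small and $n$ large.

Suppose (16) holds. If $\|b^k\|\le8$, the hypothesis of property 1 holds at the $k$th query. If $\|b^k\|>8$, its component $x^\perp$ has squared norm at least $(1-N\lambda^2)\|b^k\|^2>49$, so property 2 applies. By induction, the simulation agrees with the true run.

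The output therefore satisfies $|z_N|\le\lambda/4$ or $\varrho>7$, and by Step 4 it is not stationary. Averaging over the frame yields one instance on which the algorithm fails with probability at least $1/2$. $\square$
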